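# Size of Restricted Decision Diagrams for Approximating Wardrop Equilibrium and Price of Anarchy of Budgeted Selfish Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

Nakamura, Sakaue, and Yasuda compute Wardrop equilibria and the price of anarchy by compiling strategy sets into zero-suppressed binary decision diagrams (ZDDs), which are then reused as costs change. For budgeted selfish routing, these diagrams can be exponentially large. We determine how much can be saved by compiling only a subfamily of the feasible strategies, chosen before the cost functions are known. We consider acyclic networks with $n$ edges, non-decreasing $L$-Lipschitz costs with values in $[1,2]$, and fixed $L\ge1$ and $\epsilon\le1/50$. To obtain $(1+\epsilon)$-approximate equilibria, total diagram size $n^{1/(2\epsilon)\pm O(1)}$ is sufficient and, in the worst case, necessary. To obtain the price of anarchy within $\epsilon$, the size is $n^{\Theta(L/\epsilon^2)}$. To obtain every population's equilibrium cost within $\epsilon$ times the largest such cost, it is $n^{(1\pm O(\epsilon))L/(2\epsilon^2)}$. The last two lower bounds use two populations, and $n^{\Omega(1/\epsilon^2)}$ holds already for one population with affine costs on a series-parallel network. All the lower bounds are unconditional, hold at constant pathwidth, and apply to every variable order and to general $(\min,+)$ circuits that represent such a subfamily.

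## 1 Introduction

In a combinatorial congestion game, each player picks a subset of a ground set $[n]$, and every element becomes more expensive as more players pick it. In *budgeted selfish routing* (BSR), the subsets are the origin–destination paths whose total toll is within a budget. Even finding a best response is then NP-hard.

Nakamura, Sakaue, and Yasuda (2020) move this difficulty into a preprocessing step. They compile each strategy set into a ZDD and run a Frank–Wolfe method that finds best responses by sweeping the diagram. The number of sweeps is polynomial in $n$ and in the inverse accuracy, so the size of the diagram is the only obstacle to polynomial running time. Compilation never looks at the costs. One diagram therefore serves all iterations, all cost functions, and both the numerator and the denominator of the price of anarchy (PoA).

The output of this method is approximate, yet the diagram is exact. It is natural to try discarding strategies to shrink the diagram. What can be discarded depends on the purpose of the computation.

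**Finding an Equilibrium.** We may want a feasible strategy profile in which no player gains much by deviating, even to a discarded strategy.

**Measuring an Equilibrium.** We may want the costs that players pay at the true equilibrium, or the PoA.

We show that both tasks admit diagrams of polynomial size at every fixed accuracy on acyclic networks. However, the degree of the polynomial is quadratically larger for the second task.

### 1.1 Our Contribution

Fix $L\ge1$ and $0<\epsilon\le1/50$, and let costs be non-decreasing and $L$-Lipschitz with values in $[1,2]$. For BSR on acyclic networks, we bound the exponent $\alpha$ in the worst-case size $n^\alpha$ needed per population. Section 2.1 defines the four requirements.

| Preserved within $\epsilon$ | Lower bound on $\alpha$ | Upper bound on $\alpha$ |
|---|---|---|
| Equilibrium condition | $\frac1{2\epsilon}-\frac12$ | $\frac1{2\epsilon}+O(1)$ |
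| Social optimum | $\frac1{2\epsilon}-\frac12$ | $\frac{1+L}{2\epsilon}+O(1)$ |
| User costs | $(1-5\epsilon)\frac L{2\epsilon^2}$ | $(1-2\epsilon)^{-2}\frac L{2\epsilon^2}+O(1)$ |
| Price of anarchy | $\frac L{25\epsilon^2}$ | $\frac{5L}{2\epsilon^2}+O(1)$ |

- The upper bounds come from a construction that adds one budget constraint to an arbitrary ZDD, so it also covers budgeted Steiner trees. It outputs one ZDD per strategy cardinality and never violates the budget. Its size bound does not depend on the tolls (Theorems 1 and 2).
- The lower bounds for user costs and the PoA use congestion as an amplifier. We build networks with paths of length $h$ in which discarding any one of a great many paths can change the measured quantity by $\Omega(1/\sqrt h)$. Keeping a path that differs from it in a single edge does not prevent this (Theorems 4 and 5).
- With one population and affine costs, preserving the PoA within $\epsilon=\Theta(1/\sqrt n)$ can require size $2^{\Omega(n)}$. For the same $\epsilon$, size $2^{O(\sqrt n\log n)}$ suffices to preserve the equilibrium condition.

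### 1.2 Related Work

Sakaue and Nakamura (2021) and Masiha et al. (2026) reuse compiled ZDDs while a leader varies the cost parameters. The latter also sample strategies to make each iteration cheaper. Diagrams for a subfamily of the feasible solutions are called restricted decision diagrams and are widely used as heuristics (Bergman et al. 2016). We know of no earlier bounds on the size they need to preserve equilibria.

For exact representations of one linear inequality, lower bounds of $2^{\Omega(\sqrt n)}$ were proved for ordered diagrams by Hosaka et al. (1997) and for decomposable circuits by de Colnet (2020). Our Lemma 3 combines de Colnet's idea of counting the solutions that meet the inequality with equality with a circuit decomposition in the tradition of Jerrum and Snir (1982). Approximate compilation has been studied with error measured by the number of solutions (Gopalan, Klivans, and Meka 2010; de Colnet and Mengel 2020). That measure does not control equilibria, which can concentrate on one strategy. Jukna and Seiwert (2020) study approximation by $(\min,+)$ circuits for linear objectives.

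Bienstock (2008) gives objective-independent approximate linear formulations of knapsack. Items can be dropped from a knapsack but not from a path, so we cut a path into pieces and shortcut the piece of largest excess. This device comes from orienteering (Blum et al. 2007; Chen and Har-Peled 2008). Our factor $1/2$ comes from meeting in the middle (Horowitz and Sahni 1974).

Wu and Möhring (2021) show that the total cost of an $\epsilon$-approximate equilibrium can be wrong by order $\sqrt\epsilon$ and no more. Cheng and Jiang (2026) study this question for polynomial latencies. Our Lemma 1 is a version of that estimate. Its tightness does not by itself bound diagram sizes, since a small diagram could retain the few strategies used in a bad example. We need one network in which the loss of each of many strategies can be amplified, whatever else is discarded.

## 2 Background

### 2.1 Problem Settings

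Population $p\in[r]$ has mass $m_p>0$, where $\sum_pm_p=1$. Its strategy set is
$$\mathcal S^p=\{S\in\mathcal U^p: w(S)\le W^p\}\neq\emptyset .$$
Here $\mathcal U^p$ is a family of non-empty subsets of $[n]$, $w(S)=\sum_{i\in S}w_i$ is the toll, and $W^p$ is the budget. In BSR, $\mathcal U^p$ consists of the paths between two given vertices.

A profile distributes each population over its strategies and induces loads $y\in[0,1]^n$. Strategy $S$ costs $c_S(y)=\sum_{i\in S}c_i(y_i)$, and the total cost is $\Psi(y)=\sum_iy_ic_i(y_i)$. A profile is a *$(1+\delta)$-equilibrium* if $c_S(y)\le(1+\delta)c_{S'}(y)$ whenever population $p$ uses $S$ and $S'\in\mathcal S^p$. The case $\delta=0$ is a Wardrop equilibrium.

**Assumptions on Cost Functions.** Fix $L\ge1$. Costs are *admissible* if every $c_i:[0,1]\to[1,2]$ is non-decreasing and $L$-Lipschitz. We call $c_i-1$ the *delay* of $i$.

Equilibria exist, and all of them give the same cost to each element (Roughgarden 2005). Write $\lambda^p(\mathcal S)$ for the cost paid by a player of population $p$ at equilibrium, called the *user cost*. Let $\Lambda(\mathcal S)=\sum_pm_p\lambda^p(\mathcal S)$, let $\mathrm{OPT}(\mathcal S)$ be the least total cost of a profile, and let $\mathrm{PoA}=\Lambda/\mathrm{OPT}$. If $h_p$ is the least cardinality in $\mathcal S^p$, then $\Lambda\le2\sum_pm_ph_p\le2\,\mathrm{OPT}$. Hence $\mathrm{PoA}\le2$.

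**Surrogates.** A *surrogate* $\mathcal T$ is the game obtained by replacing each $\mathcal S^p$ with a non-empty subfamily $\mathcal T^p$. It may depend on everything except the cost functions. We call it *$\epsilon$-accurate* for one of the following if the stated condition holds for all admissible costs.

- *Equilibrium condition:* every equilibrium of $\mathcal T$ is a $(1+\epsilon)$-equilibrium of $\mathcal S$.
- *Social optimum:* $\mathrm{OPT}(\mathcal T)\le(1+\epsilon)\mathrm{OPT}(\mathcal S)$.
- *User costs:* $|\lambda^p(\mathcal T)-\lambda^p(\mathcal S)|\le\epsilon\max_q\lambda^q(\mathcal S)$ for all $p$.
- *Price of anarchy:* $|\mathrm{PoA}(\mathcal T)-\mathrm{PoA}(\mathcal S)|\le\epsilon$.

### 2.2 Decision Diagrams and Circuits

A ZDD (Minato 1993) is a rooted acyclic graph with terminals $\bot$ and $\top$. Every other node has a label in $[n]$, a 0-arc, and a 1-arc, and labels increase along arcs in some fixed order. To avoid confusion with network paths, we call directed paths of a ZDD *routes*. A route from the root to $\top$ represents the set of labels at which it takes the 1-arc. The size of a ZDD is its number of non-terminal nodes.

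The origin–destination paths of an acyclic network have a ZDD of size at most $n$. Order the edges topologically by their tails and create one node per edge. Its 1-arc leads to the first edge leaving its head, or to $\top$ if the head is the destination. Its 0-arc leads to the next edge with the same tail. Missing targets are replaced by $\bot$.

Our lower bounds hold in a more general model. A *circuit* has leaves holding $\emptyset$, $\{\mathbf 0\}$, or $\{\mathbf 1_{\{i\}}\}$, and binary gates computing unions or Minkowski sums. It represents a family $\mathcal F$ if it outputs $\{\mathbf 1_S:S\in\mathcal F\}$. Reading unions as minima turns it into a $(\min,+)$ dynamic program for linear optimization over $\mathcal F$. Its *size* is the number of sum gates. Each ZDD node needs one sum gate. Thus a union of ZDDs, in any variable orders, is a circuit of the same total size.

## 3 Proposed Construction

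We call $\mathcal T\subseteq\mathcal S$ a *$\delta$-cover* if every $S\in\mathcal S$ has some $S'\in\mathcal T$ with
$$|S'|=|S|\quad\text{and}\quad|S'\setminus S|\le\delta|S|.$$
Section 3.1 builds covers with small diagrams, and Section 3.2 shows that covers are accurate surrogates.

### 3.1 Covers with Small ZDDs

We track exactly the part of the toll that is forced by a few checkpoints, and we round the rest upward. A feasible route lost to the rounding can be repaired between two consecutive checkpoints.

**Theorem 1.** *Let $\mathcal U$ have a ZDD of size $N$, let $\mathcal S=\{S\in\mathcal U:w(S)\le W\}$, and let $0<\delta<1$. Then $\mathcal S$ has a $\delta$-cover that is a union of at most $n$ ZDDs of total size $(N+1)^{1/(2\delta)}\mathrm{poly}(N,n)$. It can be built with the same number of arithmetic operations. The polynomial does not depend on $\delta$, $w$, or $W$.*

*Proof.* We treat each cardinality $s\in[n]$ separately. Let $b=\lfloor\delta s\rfloor$ and $q=\lfloor s/(b+1)\rfloor$, so that $q<1/\delta$ and $q\le n$. Give each 1-arc the toll of its label and each 0-arc toll zero. Let $d(u,v,i)$ be the least toll of a $u$–$v$ route with exactly $i$ 1-arcs.

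Consider the route of a set $S\in\mathcal U$ with $|S|=s$. Its *checkpoints* are its $j(b+1)$-th 1-arcs for $j=1,\dots,q$. Deleting them leaves $q+1$ possibly empty *segments*, each with at most $b$ 1-arcs. The *excess* of a $u$–$v$ segment with $i$ 1-arcs is its toll minus $d(u,v,i)$. Let $E(S)$ be the total excess. Then $B(S)=w(S)-E(S)$ depends only on the checkpoints.

*Rounding the excess.* Suppose that a segment starts at $u$, and that its arc $(v,v')$ changes the segment's count of 1-arcs from $i$ to $i'$. The *increment* of this arc is
$$d(u,v,i)+\text{(toll of the arc)}-d(u,v',i')\ge0 .$$
The increments along the route sum to $E(S)$. Only $\mathrm{poly}(N,n)$ values can occur as increments.

Scan the route while maintaining two numbers $\sigma$ and $\hat E$, both initially zero. On meeting an increment $\Delta>0$, replace $\sigma$ by $\max\{\sigma,\Delta\}$. Then replace $\hat E$ by $\hat E+\Delta$ rounded up to a multiple of $\sigma/(n(n+1))$. The route has at most $n$ arcs and $\sigma\le E(S)$, so the final value satisfies
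$$E(S)\le\hat E(S)\le\Big(1+\frac1{n+1}\Big)E(S).\tag{1}$$
At all times, $\hat E$ is a multiple of $\sigma/(n(n+1))$ and is at most $2n\sigma$. Hence $(\sigma,\hat E)$ takes $\mathrm{poly}(N,n)$ values.

*The cover.* Define
$$\mathcal T_s=\{S\in\mathcal U:|S|=s,\ B(S)+\hat E(S)\le W\}.$$
By (1), $\mathcal T_s\subseteq\mathcal S$. Given $S\in\mathcal S$ with $|S|=s$, replace a segment of largest excess by a least-toll route with the same ends and the same number of 1-arcs. The resulting set $S'$ has the same cardinality and checkpoints, and $|S'\setminus S|\le b$. Moreover, $E(S')\le(1-\frac1{n+1})E(S)$. So (1) gives $\hat E(S')\le E(S)$, and therefore $S'\in\mathcal T_s$.

*The diagram.* The *mode* of a partial route records its last node, its number of 1-arcs, the start of its current segment, and $(\sigma,\hat E)$. There are $\mathrm{poly}(N,n)$ modes, and a mode and an arc determine the next mode. We reject on exceeding $s$ 1-arcs, on reaching $\bot$, and on reaching $\top$ with fewer than $s$ 1-arcs. The remaining modes at $\top$ are *final*.

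We attach charges to transitions between modes. Passing a checkpoint is charged its toll plus the $d$-value of the segment just completed. Reaching $\top$ is additionally charged $\hat E$ plus the $d$-value of the last segment. The total charge of $S$ is $B(S)+\hat E(S)$.

Let $D=(N+1)^{\lfloor q/2\rfloor}$. Call a non-final mode *early* if at most $\lfloor q/2\rfloor$ checkpoints have been passed, and call all other modes *late*. At an early mode, the charge so far is determined by the checkpoints passed, so it takes at most $D$ values. At a late mode, at most $\lfloor q/2\rfloor$ checkpoints remain. Together with the final value of $\hat E$, they determine the remaining charge. Thus each late mode has at most $D\cdot\mathrm{poly}(N,n)$ possible remaining charges. We list and sort them by a backward pass over the late modes.

The nodes of the new ZDD are the reachable pairs of a mode and an unspent budget, with labels and arcs inherited from the given ZDD. At a late mode, we round the unspent budget down to the nearest possible remaining charge, and we go to $\bot$ if there is none. This does not change which completions are affordable. Surviving pairs with a final mode become $\top$. The result represents $\mathcal T_s$, and its size and construction time are $D\cdot\mathrm{poly}(N,n)$. ∎

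### 3.2 Accuracy of Covers

We first bound the error in the costs of an approximate equilibrium.

**Lemma 1.** *Let costs be admissible, and let $\rho=\delta+\sqrt{L\delta}<1$. In a $(1+\delta)$-equilibrium of $\mathcal S$, let $\lambda^p$ be the average cost of population $p$, and let $\Lambda=\sum_pm_p\lambda^p$. Then*
$$|\lambda^p-\lambda^p(\mathcal S)|\le\frac\rho{1-\rho}\max_q\lambda^q(\mathcal S),\qquad|\Lambda-\Lambda(\mathcal S)|\le\frac\rho{1-\rho}\Lambda(\mathcal S).$$

*Proof.* Let $y$ and $c$ be the load and cost vectors of the profile, and let $y^*$ and $c^*$ be those of an equilibrium. Put $\mu^p=\min_{S\in\mathcal S^p}c_S(y)$, so that $\mu^p\le\lambda^p\le(1+\delta)\mu^p$. We have $\langle c,y-y^*\rangle\le\Lambda-\sum_pm_p\mu^p\le\delta\Lambda$ and $\langle c^*,y^*-y\rangle\le0$. Monotonicity and the Lipschitz bound give
$$\|c-c^*\|_2^2\le L\langle c-c^*,y-y^*\rangle\le L\delta\Lambda .$$

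Let $H_p=\max\{\lambda^p,\lambda^p(\mathcal S)\}$. Every element costs at least one, so a cheapest member of $\mathcal S^p$ under either $c$ or $c^*$ has at most $H_p$ elements. By Cauchy–Schwarz, $|\mu^p-\lambda^p(\mathcal S)|\le\sqrt{H_p}\,\|c-c^*\|_2$. Therefore
$$|\lambda^p-\lambda^p(\mathcal S)|\le\delta H_p+\sqrt{L\delta\Lambda H_p}.\tag{2}$$

With $H=\max_pH_p\ge\Lambda$, the right side is at most $\rho H$. This also yields $H\le\max_q\lambda^q(\mathcal S)+\rho H$, which proves the first claim. With $\bar H=\sum_pm_pH_p\ge\Lambda$, averaging (2) and using concavity gives $\sum_pm_p|\lambda^p-\lambda^p(\mathcal S)|\le\rho\bar H$. Hence $\bar H\le\Lambda(\mathcal S)+\rho\bar H$, which proves the second. ∎

**Theorem 2.** *Let $0<\epsilon\le1/50$, and let each $\mathcal T^p$ be a $\delta$-cover of $\mathcal S^p$. Then $\mathcal T$ is $\epsilon$-accurate*

1. *for the equilibrium condition if $\delta=\epsilon$;*
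2. *for the social optimum if $\delta=\epsilon/(1+L)$;*
3. *for user costs if $\delta=\epsilon^2(1-2\epsilon)^2/L$;*
4. *for the price of anarchy if $\delta=\epsilon^2/(5L)$.*

*Proof.* If $S'$ covers $S$, then at any loads
$$c_{S'}(y)\le c_S(y)+|S'\setminus S|\le(1+\delta)c_S(y).\tag{3}$$
So equilibria of $\mathcal T$ are $(1+\delta)$-equilibria of $\mathcal S$, which proves part 1.

Take an optimal profile of $\mathcal S$ with loads $y$, and move every player to a covering strategy. The new loads $y'$ satisfy $\|y'\|_1=\|y\|_1$ and $\sum_i(y_i'-y_i)^+\le\delta\|y\|_1\le\delta\,\mathrm{OPT}(\mathcal S)$. Each function $\theta\mapsto\theta(c_i(\theta)-1)$ is non-decreasing and $(1+L)$-Lipschitz. Hence
$$\mathrm{OPT}(\mathcal S)\le\mathrm{OPT}(\mathcal T)\le(1+(1+L)\delta)\,\mathrm{OPT}(\mathcal S),\tag{4}$$
which proves part 2.

In part 3 we have $\rho\le\epsilon(1-\epsilon)$, so Lemma 1 gives the claim. In part 4 we have $\rho/(1-\rho)\le0.46\epsilon$ and $(1+L)\delta\le0.01\epsilon$. By Lemma 1 and (4), the ratio $\mathrm{PoA}(\mathcal T)/\mathrm{PoA}(\mathcal S)$ is within $0.47\epsilon$ of one. The claim follows from $\mathrm{PoA}(\mathcal S)\le2$. ∎

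Theorems 1 and 2 with $N\le n$ give the upper bounds in the table. The algorithm of Nakamura, Sakaue, and Yasuda can be run on a cover by sweeping each of its ZDDs and taking the best result. With stopping tolerance $\epsilon_0$, their Theorem 1 states that every used strategy costs at most $2\epsilon_0$ more than the best compiled one. By (3), the output is a $(1+\delta+2\epsilon_0)$-equilibrium of the original game.

## 4 Lower Bounds

Section 4.1 describes a network whose feasible paths need a large circuit. Sections 4.2 and 4.3 add edges around it so that an accurate surrogate must keep all of those paths.

Within each instance, all strategies have the same cardinality, so we compare them by their delays. The networks have parallel edges. Subdividing every edge once, with the same cost function on both halves, gives the same exponents on simple graphs.

### 4.1 A Hard Chain

The *chain* has vertices $v_0,\dots,v_k$, where $k\ge2$, and a *bundle* of $M$ parallel edges from $v_{j-1}$ to $v_j$ for each $j$. A *chain path* takes one edge from each bundle. Given tolls and a number $W_0$, a chain path is *affordable* if its toll is at most $W_0$, and *tight* if its toll equals $W_0$. It is *$g$-isolated* if every other chain path with the same toll differs from it in more than $g$ bundles.

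**Lemma 2.** *For $1\le g\le k$, there are non-negative integer tolls below $U=2^{k+1}M^g$ and a number $W_0$ for which at least $M^{k-g}/(k2^{k+2})$ chain paths are tight and $g$-isolated.*

*Proof.* Draw the tolls independently and uniformly from $\{0,\dots,U-1\}$. Let $W_0$ be a most likely value of the sum of $k$ tolls. A fixed path $P$ is then tight with probability at least $1/(kU)$.

Condition on the tolls of $P$. At most $2^kM^g$ other paths differ from $P$ in at most $g$ bundles. Each has an edge outside $P$, so it has the same toll as $P$ with probability at most $1/U$. Thus $P$ is $g$-isolated with conditional probability at least $1/2$. The expected number of tight $g$-isolated paths is at least $M^k/(2kU)$, which is the stated bound. ∎

**Lemma 3.** *Let $g\ge\lfloor k/2\rfloor$. If a circuit represents a family of affordable chain paths, then its size is at least the number of tight $g$-isolated paths in that family.*

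*Proof.* A *derivation* is a tree obtained by starting at the output and following one input of each union gate and both inputs of each sum gate, ending at non-empty leaves. The vectors output by the circuit are exactly the leaf sums of derivations. Replacing a subtree by another one rooted at the same gate yields a derivation.

Fix a derivation of each tight $g$-isolated path $P$ in the family. Descend from the root as long as some child contributes more than $k/2$ edges. The descent cannot end at a leaf or a union gate, so it ends at a sum gate $G(P)$. Write $\mathbf 1_P=A+B+C$, where $A$ and $B$ come from the two inputs of this gate. Each of $A$, $B$, and $C$ has at most $\lfloor k/2\rfloor\le g$ edges.

Suppose that $G(P')=G(P)$, with $\mathbf 1_{P'}=A'+B'+C'$. Then $A'+B+C$ and $A+B'+C'$ are affordable chain paths. Their tolls sum to $2W_0$, so both are tight. The first differs from $P$ in at most $g$ bundles and hence equals $P$. Thus $A'=A$, and likewise $B'=B$. Now $P'$ differs from $P$ only in the bundles of $C$, so $P'=P$. The map $G$ is therefore injective. ∎

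Unless stated otherwise, we use the tolls of Lemma 2 with $g=\lfloor k/2\rfloor$. The family of all affordable chain paths is then non-empty and needs circuit size at least
$$\beta(k,M)=\frac{M^{k/2}}{k\,2^{k+2}}.$$

**Theorem 3.** *Let $0<\epsilon<1/2$ and $k=\lceil1/\epsilon\rceil-1$. Consider one population on the chain with budget $W_0$. Every surrogate that is $\epsilon$-accurate for the equilibrium condition or for the social optimum needs circuit size at least $\beta(k,M)$. For fixed $\epsilon$, this is $\Omega(n^{1/(2\epsilon)-1/2})$. The bound holds even if accuracy is required only for affine costs with a common positive slope.*

*Proof.* Suppose that an affordable path $P$ is missing. Use cost $1+\gamma\theta$ on its edges and $2-\gamma+\gamma\theta$ elsewhere. At any loads, $P$ costs at most $(1+\gamma)k$, and every other path costs at least $k+1-\gamma$. Since $\epsilon k<1$, the ratio exceeds $1+\epsilon$ for small $\gamma>0$. This contradicts either kind of accuracy. So the surrogate consists of all affordable paths, and $n=kM$. ∎

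**Two Budgets.** Theorem 1 does not extend to two simultaneous budgets. Fix any $\epsilon\in[1/2,1)$ and apply Lemma 2 with $g=\lceil\epsilon k\rceil$ and $M=\lceil4^{1/(1-\epsilon)}\rceil$. Add a second toll $U-w_i$ with budget $kU-W_0$, so that exactly the tight paths are feasible. Put cost 1 on a tight $g$-isolated path and cost 2 elsewhere. Every other feasible path then costs more than $(1+\epsilon)k$. A surrogate that is $\epsilon$-accurate for the equilibrium condition must therefore contain all tight $g$-isolated paths. By Lemma 3, it needs size at least $2^k/(4kM)=2^{\Omega(n)}$.

### 4.2 One Population with Affine Costs

In Theorem 3, the chain could have only about $1/\epsilon$ bundles. We now force a chain with $\Omega(1/\epsilon^2)$ bundles to be kept in full. The mechanism resembles Braess's paradox (see Roughgarden 2005): deleting one strategy lowers everybody's cost.

Let $t\ge2$ and $k=t^2$. The network is a series of $t+1$ *stages*, each with two parallel *sides*.

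- In stage 0, one side is the chain. The other is a *bypass* of $k$ edges with total toll $W_0+1$.
- In each stage $j\in[t]$, one side is a *main lane* of $t$ edges with total toll 1. The other is a *detour* of $t$ edges with toll 0.

The budget is $W_0+t$. The network is series-parallel, has constant pathwidth, and has $n=k(M+3)$ edges. Every path has $2t^2$ edges.

Let $X_P$ be the chain path $P$ followed by all main lanes. It is feasible exactly when $P$ is affordable. A path through the bypass is feasible exactly when it takes at least one detour. Let $Y_j$ be the path that takes the bypass, the detour of stage $j$, and all other main lanes.

**Theorem 4.** *In this instance, let $\epsilon<1/(8t+3)$. Every surrogate that is $\epsilon$-accurate for user costs or for the price of anarchy needs circuit size at least $\beta(t^2,M)$. This holds even if accuracy is required only when each cost function is $1$, $2$, or $1+\theta$.*

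*Proof.* Let $\mathcal T$ be such a surrogate.

*Step 1: $\mathcal T$ contains every $Y_j$.* Suppose first that $\mathcal T$ is accurate for user costs. Put delay 0 on the edges of $Y_j$ and delay 1 elsewhere. Then $\lambda(\mathcal S)=2t^2$, and every other strategy costs at least $2t^2+t$. Since $1/(2t)>\epsilon$, we have $Y_j\in\mathcal T$.

Suppose instead that $\mathcal T$ is accurate for the PoA. The *type* of a strategy lists its side in each stage. The feasible types form a $(t+1)$-dimensional cube with one vertex removed, which is connected. We show that all of them occur in $\mathcal T$. This suffices, because $Y_j$ is the only strategy of its type.

If some feasible type does not occur, then there are feasible types $\tau$ and $\tau'$ that differ in one stage, with $\tau$ occurring in $\mathcal T$ and $\tau'$ not. In every other stage, put delay 0 on the edges of their common side and delay 1 on those of the opposite side. Leaving the common side incurs delay at least $t$.

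In the stage where they differ, we set up Pigou's example. Call a side other than the chain *variable*, and put delay $\theta$ on $t$ of its edges. Call the other side *constant*, and put delay 1 on $t$ of its edges, or on $t$ whole bundles if it is the chain. The remaining edges of this stage have delay 0.

In $\mathcal S$, sending everybody over the common sides and the variable side is an equilibrium with delay $t$. Splitting evenly between $\tau$ and $\tau'$ gives average delay $3t/4$. Hence
$$\mathrm{PoA}(\mathcal S)\ge\frac{2t^2+t}{2t^2+3t/4}=1+\frac1{8t+3}.$$

In $\mathcal T$, sending everybody over a strategy of type $\tau$ gives delay $t$. We check that this profile is both an equilibrium and optimal.

- If $\tau$ uses the constant side, every strategy of $\mathcal T$ has delay at least $t$ at all loads, because $\tau'$ is absent.
- If $\tau$ uses the variable side, every strategy of $\mathcal T$ on the constant side has delay at least $2t$. So the profile is an equilibrium. Any profile with mass $\theta$ on the variable side has average delay at least $t\theta^2+2t(1-\theta)\ge t$.

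Thus $\mathrm{PoA}(\mathcal T)=1$, contradicting accuracy.

*Step 2: $\mathcal T$ contains $X_P$ for every affordable $P$.* Suppose that $X_P\notin\mathcal T$. Put delay 0 on $P$ and on the bypass, delay $\theta$ on the main lanes, and delay 1 on all other edges.

In $\mathcal S$, send everybody over $X_P$. Both sides of every stage $j\ge1$ then have delay $t$, so this is an equilibrium. Hence $\lambda(\mathcal S)=3t^2$.

In $\mathcal T$, split the mass evenly among $Y_1,\dots,Y_t$. Each main lane has load $1-1/t$ and delay $t-1$. The delay of any strategy is therefore
$$t(t-1)+\#\{\text{its detours}\}+\#\{\text{its chain edges outside }P\}.$$
The only feasible strategy for which both counts vanish is $X_P$. Each $Y_j$ is thus a best response in $\mathcal T$, and $\lambda(\mathcal T)=3t^2-(t-1)$.

The relative error in the user cost is $(t-1)/(3t^2)>1/(8t+3)$. Since $\mathrm{OPT}(\mathcal T)\ge\mathrm{OPT}(\mathcal S)$ and $\mathrm{OPT}(\mathcal S)\le3t^2$, we also have
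$$\mathrm{PoA}(\mathcal S)-\mathrm{PoA}(\mathcal T)\ge\frac{t-1}{\mathrm{OPT}(\mathcal S)}\ge\frac{t-1}{3t^2}.$$
This contradicts either kind of accuracy.

*Step 3: the size bound.* In a circuit for $\mathcal T$, replace the leaves of bypass and detour edges by $\emptyset$, and those of main-lane edges by $\{\mathbf 0\}$. By Step 2, the new circuit represents exactly the affordable chain paths. Its size is unchanged and is at least $\beta(t^2,M)$. ∎

For fixed $\epsilon\le1/50$, taking $t=\lfloor1/(8\epsilon)\rfloor-1$ and letting $M$ grow gives $n^{\Omega(1/\epsilon^2)}$. Taking $M=16$ and letting $t$ grow gives $n=19t^2$ and size at least $2^{t^2}/(4t^2)=2^{\Omega(n)}$, at accuracy $\epsilon=1/(8t+4)=\Theta(1/\sqrt n)$.

### 4.3 Two Populations and the Sharp Exponent

A second population lets us recover the dependence on $L$ and, for user costs, the leading constant. When a chain path is missing, the first population spreads over the road used by the second. Each of its players meets only a small part of the resulting congestion, while the second population meets all of it.

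Let $\ell\ge1$, $t\ge2$, and $k=t(\ell+1)$. Besides the chain, the network has a *road* made of $t$ consecutive *blocks* of $\ell$ edges, each followed by a linking edge with toll $W_0+1$. For each $j\in[t]$, we add a new path of $k-\ell-1$ edges from $v_0$ to the start of block $j$, and an edge from the end of block $j$ to $v_k$. These form, together with block $j$, a path $Y_j$ with toll zero.

Population 1 travels from $v_0$ to $v_k$ with budget $W_0$. Its strategies are the affordable chain paths and $Y_1,\dots,Y_t$. Population 2 travels between the ends of the road with budget $t(W_0+1)$, and the road is its only strategy. Every strategy has $k$ edges. The network is acyclic, has constant pathwidth, and has $n\le kM+2k^2$ edges.

**Theorem 5.** *Fix $L\ge1$ and $0<\epsilon\le1/50$. For suitable $\ell$, $t$, and masses, chosen separately in each case, the following hold as $M\to\infty$.*

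1. *Every surrogate that is $\epsilon$-accurate for user costs needs circuit size $\Omega(n^{(1-5\epsilon)L/(2\epsilon^2)})$.*
2. *Every surrogate that is $\epsilon$-accurate for the price of anarchy needs circuit size $\Omega(n^{L/(25\epsilon^2)})$.*

*Proof.* In both cases let $t=\lfloor\ell Lm_1\rfloor$.

In case 1, take $(m_1,m_2)=(1-\epsilon,\epsilon)$ and $\ell=\lceil1/\epsilon\rceil-2$. Then $1/(\ell+1)>\epsilon$ and
$$k\ge L(1/\epsilon-4)(1/\epsilon-1)\ge(1-5\epsilon)L/\epsilon^2.$$

In case 2, take $m_1=m_2=1/2$ and $\ell=\lfloor1/(2\epsilon)\rfloor-2$. Then $1/(2\ell+3)>\epsilon$, $\ell\ge0.44/\epsilon$, and $t\ge0.2L/\epsilon$. Hence $k\ge2L/(25\epsilon^2)$.

It suffices to show that $\mathcal T^1$ contains every affordable chain path. Replacing the leaves of all edges outside the chain by $\emptyset$ then gives the bound $\beta(k,M)=\Omega(n^{k/2})$.

*Step 1: $\mathcal T^1$ contains every $Y_j$ and at least one chain path.* Otherwise some $R\in\mathcal S^1$ is edge-disjoint from every member of $\mathcal T^1$.

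In case 1, use cost 1 on $R$ and cost 2 elsewhere. Then $\lambda^1(\mathcal S)=k$ and $\lambda^1(\mathcal T)=2k$, while all user costs are at most $2k$. This contradicts accuracy.

In case 2, use cost $1+\theta$ on the edges of $R$ outside the road, of which there are at least $k/2$. Use cost $3/2$ elsewhere. All strategies of $\mathcal T$ have constant cost, so $\mathrm{PoA}(\mathcal T)=1$. In $\mathcal S$, sending population 1 over $R$ is an equilibrium with total cost $3k/2$. Moving half of that population to some $Y_j\ne R$ saves at least $k/32$. Hence $\mathrm{PoA}(\mathcal S)\ge48/47>1+\epsilon$, again a contradiction.

*Step 2: no affordable chain path is missing.* Suppose that $P$ is missing. Let $\kappa\ge1$ be the minimum of $|P'\setminus P|$ over the chain paths $P'\in\mathcal T^1$. Put delay $1/\kappa$ on the chain edges outside $P$. On every block edge, put delay
$$\frac1\ell\min\Big\{1,\ \frac t{m_1}(\theta-m_2)^+\Big\},$$
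whose slope is at most $t/(\ell m_1)\le L$. All other delays are zero.

In $\mathcal S$, sending population 1 over $P$ gives every player delay zero. So $\lambda^1(\mathcal S)=\lambda^2(\mathcal S)=k$ and $\mathrm{PoA}(\mathcal S)=1$.

In $\mathcal T$, split population 1 evenly among the $Y_j$. Every block edge has load $m_2+m_1/t$ and delay $1/\ell$. Each $Y_j$ has delay 1, and each chain path in $\mathcal T^1$ has delay at least 1. This is therefore an equilibrium, with
$$\lambda^1(\mathcal T)=k+1,\qquad\lambda^2(\mathcal T)=k+t.$$

In case 1, the error $t=k/(\ell+1)$ exceeds $\epsilon k$, a contradiction. In case 2, sending population 1 over a chain path of delay 1 shows that $\mathrm{OPT}(\mathcal T)\le k+1/2$. Thus
$$\mathrm{PoA}(\mathcal T)\ge1+\frac t{2k+1}\ge1+\frac1{2\ell+3}>1+\epsilon,$$
which is also a contradiction. ∎

## 5 Conclusion

For BSR on acyclic networks with Lipschitz costs in $[1,2]$, restricted diagrams make the compile-once approach polynomial at every fixed accuracy. The best exponent is about $1/(2\epsilon)$ for finding an equilibrium, about $L/(2\epsilon^2)$ for measuring user costs, and $\Theta(L/\epsilon^2)$ for the price of anarchy.

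These are worst-case results, and we have not optimized the polynomial factor in Theorem 1. The lower bounds use hard budgets and tolls with $O(k\log n)$ bits. They concern diagrams and circuits that contain only feasible strategies, and they do not cover general linear or convex formulations. They also depend on compiling before the costs are known, as the appendix shows.

## Appendix: When the Costs Are Known

For one population with admissible costs, an approximate equilibrium and the user cost can be computed in $\mathrm{poly}(N,n,L,1/\epsilon)$ operations. The argument is standard. It combines cost rounding (Hassin 1992) with a discretization of the players (Fabrikant, Papadimitriou, and Talwar 2004).

Let $0<\delta\le1$, and round the current element costs up to multiples of $\delta/4$. A dynamic program on the ZDD of $\mathcal U$ stores the least toll for each node and each rounded total cost. In $O(Nn/\delta)$ operations, it finds a feasible strategy $S'$ whose cost is at most $1+\delta/4$ times the minimum.

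Split the population into $K=\lceil2nL/\delta\rceil$ equal parts, placed on arbitrary feasible strategies. While some part uses a strategy $S$ with $c_S(y)>(1+\delta/2)c_{S'}(y)$, move it to $S'$ and recompute $S'$. Each move lowers the potential $\sum_i\int_0^{y_i}c_i(\theta)\,d\theta\in[0,2n]$ by at least
$$\frac\delta{2K}-\frac{nL}{2K^2}\ge\frac\delta{4K}.$$
The process stops after at most $8nK/\delta$ moves. Since $(1+\delta/2)(1+\delta/4)\le1+\delta$, the result is a $(1+\delta)$-equilibrium. With $\delta=\epsilon^2(1-2\epsilon)^2/L$, Lemma 1 shows that its average cost is within a factor $1\pm\epsilon$ of the user cost.
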